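# A Short Proof of a Corrected Error Bound for Off-Policy Evaluation in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kuang, Wang, Zhou and Qi (2025) bounds the error of off-policy evaluation in tabular confounded POMDPs by a multiple of $T^{1.5}(|\mathcal O||\mathcal A|)^{T/2}/\sqrt n$. As printed, that theorem is false. Its estimator contains an algebraic slip that makes it inconsistent, and no estimator satisfies the bound with a constant that is uniform over models. We repair the estimator and give a short finite-sample proof of the bound, under fewer assumptions and with the model-dependent constant made explicit. The proof uses one simulation identity, one linearization and Hoeffding's lemma. It also removes the factor $T^{1.5}$. Examples show that both model-dependent factors in the constant are needed.

## 1 Introduction

In a confounded partially observable Markov decision process (POMDP), the logged actions depend on a state that the analyst never sees. Off-policy evaluation (OPE) remains possible when past and present observations carry enough information about that state. The policy value is then found by solving a sequence of linear systems.

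Kuang et al. (2025), henceforth KWZQ, study the error made when these systems are estimated from counts. We prefix their equation and theorem numbers with K. Their main result is Theorem K2, whose bound is (K6). Its proof expands products of estimated matrices along trajectories, introduces importance ratios, decomposes variances and ends with a Rademacher bound. We ask three questions:

**Q1:** *In what form is Theorem K2 true?* **Q2:** *How little is needed to prove it?* **Q3:** *Can the resulting bound be improved?*

Firstly, we show that the recursion (K5) must be replaced by the least-squares solution of the system (K2) from which it was derived. After this change, (K6) holds for all large $n$, which is how KWZQ define $\lesssim$. Its constant depends on the confidence level, the smallest visitation probability and the inverse emission matrix. Secondly, we prove a finite-sample form of this statement without importance ratios, coverage conditions or empirical processes. Thirdly, we show that the dependence on the model cannot be removed, so the version of Theorem K2 with a universal constant has no proof.

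## 2 Related Work

**OPE in confounded POMDPs.** Identification from two proxies is due to Miao et al. (2018). Tennenholtz et al. (2020) carried it to POMDPs, and Nair and Jiang (2021) used the full history as a proxy. Bridge-function recursions appear in Shi et al. (2022), Miao et al. (2022) and Bennett and Kallus (2024). We claim nothing new about identification. The lower bounds of Jajoo (2026) and Luo et al. (2026) concern a different setting, where logging depends on the observed history. We know of no other proof or correction of Theorem K2.

**Error propagation.** Our matrices $G_{t,a}$ are observable operators in the sense of Jaeger (2000). Measuring their errors in hidden-state coordinates is an idea of Hsu et al. (2012), also used by Jin et al. (2020). Lemma 1 is the corresponding form of the simulation lemma (Kearns and Singh, 2002).

**OPE in MDPs.** The split into a martingale and a quadratic remainder follows Duan et al. (2020), Yin and Wang (2020) and Wang et al. (2024). Our contribution is to combine these tools into a short proof and to show which corrections are forced.

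## 3 Preliminaries

**POMDP setup.** The spaces $\mathcal S,\mathcal O,\mathcal A$ and the reward set $\mathcal R\subset[-1,1]$ are finite. An episode starts from a pair $(O_0,S_1)$. At step $t\le T$, the hidden state emits $O_t\sim E_t(S_t,\cdot)$ and an action $A_t$ is taken. Then $(R_t,S_{t+1})$ is drawn from a law depending only on $(t,S_t,A_t)$. We let $O_{T+1}$ be a fixed symbol and write
$$H_t=(O_1,A_1,\dots,O_t,A_t),\qquad Y_t=(O_t,R_t,O_{t+1})\in\mathcal Y.$$

**OPE under confounding.** The data are $n$ independent episodes, with states removed, generated by an unknown behavior policy $\pi_t^b(a\mid S_t)$. The goal is to estimate $\mathcal V=\mathbb E^\pi\sum_tR_t$ for a known target policy $\pi_t(a\mid O_t,H_{t-1})$. Probabilities without a superscript refer to the behavior policy. Define the stochastic matrix
$$M_{t,a}\big(s,(o,r,o')\big)=E_t(s,o)\,\mathbb P(R_t=r,O_{t+1}=o'\mid S_t=s,A_t=a).$$
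In the data, $M_{t,A_t}(S_t,\cdot)$ is the law of $Y_t$ given $S_t$, $A_t$ and all variables with time index below $t$.

**Proxies.** The proxy $Z_t\in\mathcal Z_t$ is the full history $(O_0,H_{t-1})$. We also allow $Z_t=O_0$, which KWZQ use for memoryless targets. A *cell* at step $t$ is a pair $(z,a)$ with $p_t(z,a):=\mathbb P(Z_t=z,A_t=a)>0$. Its count in the data is $n_t(z,a)$, and $p_*$ is the smallest cell probability over all steps.

**Notations.** Put $m=|\mathcal O||\mathcal A|$ and $\tau_t=T-t+1$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\dagger$ is the Moore–Penrose inverse.

## 4 Methods

### 4.1 Identification

Consider the following matrices, with one row for each cell $(z,a)$:
$$P_{t,a}=\mathbb P(O_t\mid Z_t,A_t=a),\qquad J_{t,a}=\mathbb P(Y_t\mid Z_t,A_t=a),\qquad D_{t,a}=\operatorname{diag}p_t(\cdot,a).$$

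**Assumption 1** (Invertibility). *Each $E_t$ has full row rank, and each $P_{t,a}$ has full column rank.*

Let $G_{t,a}=P_{t,a}^\dagger J_{t,a}$. For a history $h$ of length $t-1$ and a function $u$ of $(O_{t+1},H_t)$, define a vector on $\mathcal Y$ by
$$f_{a,h}[u](o,r,o')=\pi_t(a\mid o,h)\,\{r+u(o',(h,o,a))\}.$$
The value functions are given by $v_{T+1}=0$ and
$$v_t(\cdot,h)=\sum_aG_{t,a}f_{a,h}[v_{t+1}].\tag{1}$$
The summand is the solution $b^\pi_{V,t}(a,\cdot,h)$ of (K2). The next lemma shows that errors made in this recursion simply add up.

**Lemma 1.** *Under Assumption 1, $E_t$ is square and invertible, $E_tG_{t,a}=M_{t,a}$, and $P_{t,a}G_{t,a}=J_{t,a}$. If $u_{T+1}=0$ and*
$$u_t(\cdot,h)=\sum_aG_{t,a}f_{a,h}[u_{t+1}]+e_t(\cdot,h)$$
*for arbitrary functions $e_t$, then*
$$\big(E_tu_t(\cdot,h)\big)(s)=\mathbb E^\pi_{s,h}\sum_{j=t}^T\{R_j+e_j(O_j,H_{j-1})\},\tag{2}$$
*where $\mathbb E^\pi_{s,h}$ starts the process at $S_t=s$, $H_{t-1}=h$. In particular, $\mathcal V=\mathbb E\,v_1(O_1)$.*

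### 4.2 Estimation via Value Functions

Let $\widehat P_{t,a}$ and $\widehat J_{t,a}$ be the empirical frequencies within cells, with zero rows for unvisited cells. Set $\widehat G_{t,a}=\widehat P_{t,a}^\dagger\widehat J_{t,a}$, $\widehat v_{T+1}=0$, and
$$\widehat v_t(\cdot,h)=\sum_a\widehat G_{t,a}f_{a,h}[\widehat v_{t+1}],\qquad \widehat{\mathcal V}=\frac1n\sum_{i=1}^n\widehat v_1(O_1^i).\tag{3}$$
This is the plug-in version of the solution that KWZQ display between (K2) and (K3). Their formulas (K3) and (K5) put the same one-hot vector on both sides of a matrix product, which discards its off-diagonal entries. Proposition 1 shows that those entries are needed.

## 5 Theoretical Results

We use only one part of Assumption K2.

**Assumption 2.** *For all $t$ and $a$, $\sigma_{\min}(P_{t,a})\ge 1/(C_P\sqrt{|\mathcal Z_t|})$.*

KWZQ also bound the second moments of the cumulative importance ratios by $C_{\pi^b}$. They further impose two conditions on the sample: each $\widehat P_{t,a}$ has full column rank, and each count is at least $1-\theta$ times its mean. The smallest of these tolerances $\theta$ is $\theta^*$. Theorem K2 asserts that, with probability at least $1-\delta$, the error is
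$$\lesssim\ \frac{T^{1.5}}{\sqrt n}(1-\theta^*)^{-1/2}C_{\pi^b}^{1/2}C_P\,m^{T/2}+\text{positive terms of orders }n^{-1}\text{ and }n^{-3/2}.\tag{K6}$$

Our bound involves
$$\beta=\max_t\|E_t^{-1}\|_\infty\ge1,\qquad \kappa_t^2=\sum_a\big\|P_{t,a}^\dagger D_{t,a}^{-1/2}\big\|_2^2.$$
Both are finite under Assumption 1, so they add no hypothesis.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Put*
$$K=|\mathcal Z_T||\mathcal A|,\qquad \ell=|\mathcal Y|+\log(8TK/\delta),\qquad \xi=2C_PK\sqrt{\ell/(np_*)}.$$
*If $n$ is large enough that $8\beta^2T\xi\le1$, then with probability at least $1-\delta$,*
$$|\widehat{\mathcal V}-\mathcal V|\le8\beta\sqrt{\frac{\log(8/\delta)}n\sum_{t=1}^T\tau_t^2\kappa_t^2}\;+\;46\beta^4T^3\xi^2.\tag{4}$$

The second term has order $1/n$. Bounding the first gives the rates sought by KWZQ.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put $\Lambda=\beta\sqrt{\log(8/\delta)/p_*}$. For all sufficiently large $n$, with probability at least $1-\delta$:*

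*(a) for the full-history proxy and $m\ge2$,*
$$|\widehat{\mathcal V}-\mathcal V|\le29\Lambda\,C_P\,m^{T/2}/\sqrt n;$$

*(b) for the proxy $Z_t=O_0$, which also covers $m=1$,*
$$|\widehat{\mathcal V}-\mathcal V|\le9\Lambda\,C_P\,T^{1.5}\sqrt{m/n}.$$

The factors $T^{1.5}$, $(1-\theta^*)^{-1/2}$ and $C_{\pi^b}^{1/2}$ are all at least one. Part (a) therefore proves (K6) for the estimator (3), with implied constant $29\Lambda$. It likewise gives Theorem K3(a), which has $T$ in place of $T^{1.5}$, without that theorem's ratio assumption. Part (b) gives the memoryless bound of Corollary K1. These results answer **Q1** and **Q2**.

The argument of KWZQ loses both model-dependent factors of $\Lambda$ in their Appendix C.1.1. It treats the value functions as $O(T)$, which omits $\beta$. It also bounds a reciprocal count by $1/(n(1-\theta))$, which omits the cell probability. If Assumption 2 is strengthened to $\|P_{t,a}^\dagger D_{t,a}^{-1/2}\|_2\le C_P\sqrt{|\mathcal Z_t|}$, then (4) gives Corollary 1 without $p_*$.

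## 6 Counterexamples and Sharpness

The following results answer **Q3**. Every example satisfies the population assumptions of Theorem K2. For any fixed tolerances, its two sample conditions hold with probability tending to one by the law of large numbers.

**Proposition 1** (The estimator must be corrected). *There is a model with $T=1$ and $\mathcal V=1/2$ in which the estimator based on (K5) converges to $5/16$.*

Thus Theorem K2 fails as printed, whatever the implied constant.

**Theorem 2** (The factor $p_*^{-1/2}$ is needed). *There is an absolute constant $c>0$ with the following property. For every $T$ and every sequence of estimators $\widetilde{\mathcal V}_n$, some model with $|\mathcal S|=|\mathcal O|=|\mathcal A|=2$ and the full-history proxy has*
$$C_P=32,\qquad C_{\pi^b}=4,\qquad\beta\le4,\qquad p_*\ge4^{-T}/3,$$
*and satisfies, for infinitely many $n$,*
$$\mathbb P\big(|\widetilde{\mathcal V}_n-\mathcal V|\ge c\,4^T/\sqrt n\big)>1/3.$$

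For these models and $\delta=1/4$, a universal constant in (K6) would give an error of order $T^{1.5}2^T/\sqrt n$. This is impossible for large $T$. Corollary 1(a) gives order $4^T/\sqrt n$, which matches the lower bound.

**Proposition 2** (The factor $\beta$ is needed). *For every $T$ and $\epsilon\in(0,1/4]$, there is a model with $m=8$, $Z_t=O_0$, and a memoryless target equal to the behavior policy, such that $p_*\ge1/16$, $\beta=1/\epsilon$ and $C_P=32/\epsilon$. In this model, $\sqrt n(\widehat{\mathcal V}-\mathcal V)$ has a centered normal limit with standard deviation at least $T^{1.5}/(5\epsilon^2)$.*

At $T=1$ the two proxies coincide, so $\beta$ cannot be dropped from either part of Corollary 1. For fixed $\epsilon$, the power $T^{1.5}$ in part (b) is attained. The example also satisfies the ratio condition (Assumption K3) with $C_W=1$. Hence the linear horizon dependence claimed in Theorem K3(b) fails for the estimator (3).

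## 7 Conclusion

With its recursion corrected and its constant made explicit, the main bound of KWZQ follows from a simulation identity and elementary concentration. Under their singular-value assumption, the step-wise bounds for the full-history proxy grow geometrically, so no polynomial factor in $T$ is needed. We have not optimized the remainder in (4), and we have shown that $\beta$ is necessary only for the estimator (3).

## References

- Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics*.
- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*.
- Duan, Y., Jia, Z. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*.
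- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kuang, Q., Wang, J., Zhou, F. and Qi, Z. (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Luo, Y. et al. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Miao, R., Qi, Z. and Zhang, X. (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*.
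- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Nair, Y. and Jiang, N. (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Wang, J., Qi, Z. and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. *ICML*.
- Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

---

Appendix A contains the whole proof of the upper bound. Appendix B proves the results of Section 6. Appendix C states the standard inequalities used.

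## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

Drop the subscripts and let $Q=\mathbb P(S_t\mid Z_t,A_t=a)$. Conditioning on $S_t$ gives $P=QE$ and $J=QM$. The first identity shows that $E$ has full column rank, so $E$ is invertible. Hence $J=PE^{-1}M$ and $G=E^{-1}M$, which proves both matrix identities.

Under $\mathbb E^\pi_{s,h}$, the pair $(A_t,Y_t)$ equals $(a,(o,r,o'))$ with probability $\pi_t(a\mid o,h)M_{t,a}(s,(o,r,o'))$. Multiplying the recursion for $u_t$ by $E_t$ therefore gives
$$\big(E_tu_t(\cdot,h)\big)(s)=\mathbb E^\pi_{s,h}\big[R_t+e_t(O_t,h)+u_{t+1}(O_{t+1},H_t)\big].$$
Conditioning the last term on $(S_{t+1},H_t)$ proves (2) by backward induction. $\square$

### A.2 Proof of Theorem 1

Write $f_{a,h}=f_{a,h}[v_{t+1}]$. By (2) with $e=0$, the vector $E_tv_t(\cdot,h)$ is the expected remaining reward. Likewise, $M_{t,a}f_{a,h}$ is the expectation of that reward times $\mathbf 1\{A_t=a\}$. Both are bounded by $\tau_t$. Since $G_{t,a}=E_t^{-1}M_{t,a}$ and $\beta\ge1$,
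$$\|v_t\|_\infty,\quad\|f_{a,h}\|_\infty,\quad\|G_{t,a}f_{a,h}\|_\infty\ \le\ \beta\tau_t.\tag{5}$$

**Step 1: one-step errors.** Put $N=|\mathcal Z_T|$ and $\eta=2\sqrt{\ell/(np_*)}$. For any $t$ and $a$, the number $\sigma=\sigma_{\min}(P_{t,a})$ is at most $\sqrt N$. Together with Assumption 2, this gives
$$\eta\le\sqrt N\eta/\sigma\le\xi/|\mathcal A|\le1/8.\tag{6}$$

Let $\mu$ and $\widehat\mu$ be the true and empirical laws of $O_1$. Let $\Omega$ be the event that, for all steps and cells,
$$n_t(z,a)\ge np_t(z,a)/2,\qquad\|\widehat J_{t,a}-J_{t,a}\|_\infty\le\eta,\qquad\|\widehat\mu-\mu\|_1\le\eta.$$
Given its count, each row of $\widehat J_{t,a}$ is the empirical law of an i.i.d. sample. Lemma 2(b,c) yields
$$\mathbb P(\Omega^c)\le(TK+1)\big(e^{-np_*/8}+2^{|\mathcal Y|}e^{-\ell}\big)\le\delta/2,$$
where we used $np_*/8=\ell/(2\eta^2)\ge\ell$.

Work on $\Omega$, fix $t$ and $a$, and drop the subscripts. The matrix $F=\widehat P-P$ is a marginal of $\widehat J-J$, so $\|F\|_\infty\le\eta$ and $\|F\|_2\le\sqrt N\eta\le\xi\sigma$. Thus $\widehat P$ has full column rank and $\|\widehat P^\dagger\|_2\le2/\sigma$. Substituting $F=\widehat P-P$ verifies the identity of Wedin (1973),
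$$\widehat P^\dagger-P^\dagger=(P^\top P)^{-1}F^\top(I-\widehat P\widehat P^\dagger)-P^\dagger F\widehat P^\dagger,$$
which gives $\|\widehat P^\dagger-P^\dagger\|_2\le3\xi/\sigma$.

Define $\Delta=\widehat J-\widehat PG$, so that $\widehat G-G=\widehat P^\dagger\Delta$. Since $\Delta=(\widehat J-J)-FG$ and $\|G\|_\infty\le\beta$, every vector $g$ satisfies $\|\Delta g\|_2\le2\beta\sqrt N\eta\|g\|_\infty$. By (6),
$$\|\widehat P^\dagger\Delta g\|_\infty\le\frac{4\beta\xi}{|\mathcal A|}\|g\|_\infty,\qquad\|(\widehat P^\dagger-P^\dagger)\Delta g\|_\infty\le\frac{6\beta\xi^2}{|\mathcal A|}\|g\|_\infty.\tag{7}$$

**Step 2: linearization.** Fix data in $\Omega$. Lemma 1 applies to $u=\widehat v$ with
$$e_t(\cdot,h)=\sum_a\widehat P_{t,a}^\dagger\Delta_{t,a}f_{a,h}[\widehat v_{t+1}].$$
Let $\Gamma=\max_t\|\widehat v_t-v_t\|_\infty$, so that $\|f_{a,h}[\widehat v_{t+1}]-f_{a,h}\|_\infty\le\Gamma$. Subtract (2) for $v$ from (2) for $\widehat v$, and then use (5) and (7):
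$$\Gamma\le\beta T\max_t\|e_t\|_\infty\le4\beta^2T\xi(\beta T+\Gamma).$$
As $4\beta^2T\xi\le1/2$, we get $\Gamma\le8\beta^3T^2\xi$.

At $t=1$, identity (2) also gives
$$\widehat{\mathcal V}-\mathcal V=(\widehat\mu-\mu)^\top\widehat v_1+\sum_{t=1}^T\sum_h\mu_{t,h}^\top e_t(\cdot,h),\qquad\mu_{t,h}(o):=\mathbb P^\pi(H_{t-1}=h,O_t=o).$$
Here $\sum_h\|\mu_{t,h}\|_1=1$. On the right side, replace $\widehat v$ by $v$ and then $\widehat P^\dagger$ by $P^\dagger$. The result is $\sum_{t=0}^TL_t$, where
$$L_0=(\widehat\mu-\mu)^\top v_1,\qquad L_t=\sum_{a,h}\mu_{t,h}^\top P_{t,a}^\dagger\Delta_{t,a}f_{a,h}.$$
By (5) and (7), the cost of these replacements is
$$\Big|\widehat{\mathcal V}-\mathcal V-\sum_{t=0}^TL_t\Big|\le\eta\Gamma+T(4\beta\xi\Gamma+6\beta^2T\xi^2)\le46\beta^4T^3\xi^2.\tag{8}$$

**Step 3: concentration.** We no longer restrict to $\Omega$. Let $\mathcal F_t$ be generated, over all episodes, by $S_t$, $A_t$ and the variables with time index below $t$. Reset $L_t$ to zero if some count at step $t$ is below half its mean. That event belongs to $\mathcal F_t$ and is disjoint from $\Omega$.

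The entry $(\Delta_{t,a}f_{a,h})(z)$ is the average, over the episodes in cell $(z,a)$, of
$$f_{a,h}(Y_t^i)-(G_{t,a}f_{a,h})(O_t^i).$$
This residual is bounded by $2\beta\tau_t$. It has mean zero given $\mathcal F_t$, because $M_{t,a}=E_tG_{t,a}$.

Given $\mathcal F_t$, the variable $L_t$ is therefore a sum of independent centered terms, one per episode. An episode in cell $(z,a)$ contributes at most $2\beta\tau_t\omega_a(z)/n_t(z,a)$ in absolute value, where $\omega_a(z)=\sum_h|(\mu_{t,h}^\top P_{t,a}^\dagger)(z)|$. By the triangle inequality,
$$\|D_{t,a}^{-1/2}\omega_a\|_2\le\sum_h\|\mu_{t,h}^\top P_{t,a}^\dagger D_{t,a}^{-1/2}\|_2\le\|P_{t,a}^\dagger D_{t,a}^{-1/2}\|_2.$$
Unless $L_t$ was reset, the squared bounds on the contributions sum to
$$4\beta^2\tau_t^2\sum_{z,a}\frac{\omega_a(z)^2}{n_t(z,a)}\le\frac{8\beta^2\tau_t^2\kappa_t^2}n=:c_t.$$
Lemma 2(a) now gives $\mathbb E[e^{\lambda L_t}\mid\mathcal F_t]\le e^{\lambda^2c_t/2}$ for all real $\lambda$.

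Similarly, $\mathbb Ee^{\lambda L_0}\le e^{\lambda^2c_0/2}$ with $c_0=\beta^2T^2/n$. The matrix $P^\dagger D^{-1/2}$ maps $D^{1/2}\mathbf 1$, whose norm is at most one, to $\mathbf 1$. Hence $\kappa_1\ge1$ and $c_0\le c_1$.

Each $L_t$ is $\mathcal F_{t+2}$-measurable, so we sum over even and odd $t$ separately. By iterated conditioning, each of the two sums has moment generating function at most $e^{\lambda^2C/2}$, where $C=\sum_{t=1}^Tc_t$. Each therefore exceeds $\sqrt{2C\log(8/\delta)}$ in absolute value with probability at most $\delta/4$. Combining this with (8) and $\mathbb P(\Omega^c)\le\delta/2$ proves (4). $\square$

### A.3 Proof of Corollary 1

Assumption 2 gives $\kappa_t^2\le C_P^2|\mathcal Z_t||\mathcal A|/p_*$. In case (a), $|\mathcal Z_t||\mathcal A|=m^t$ and
$$\sum_t\tau_t^2m^t\le m^T\sum_{k\ge1}k^22^{1-k}=12m^T,$$
with $8\sqrt{12}<28$. In case (b), $|\mathcal Z_t||\mathcal A|=m$ and $\sum_t\tau_t^2\le T^3$. For large $n$, the second term of (4) raises either constant by at most one. $\square$

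## B Proofs for Section 6

We specify a random sign by its conditional mean.

### B.1 Proof of Proposition 1

Let $\mathcal S=\mathcal O=\mathcal A=\{+1,-1\}$, and let both policies be uniform. Let $O_0=S_1=R_1$ have mean $1/2$, and let $O_1$ have conditional mean $S_1/2$. Then $\mathcal V=1/2$ and
$$P_{1,a}=E_1=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$
For $T=1$, formula (K5) sets $\widehat b_{V,1}(a,o)$ to $\pi_1(a\mid o)$ times the $(o,o)$ entry of the empirical version of
$$P_{1,a}^{-1}\sum_rr\,\mathbb P(O_1,R_1=r\mid O_0,A_1=a)=E_1^{-1}\begin{pmatrix}1&0\\0&-1\end{pmatrix}E_1=\frac14\begin{pmatrix}5&3\\-3&-5\end{pmatrix}.$$
Hence $n^{-1}\sum_{i,a}\widehat b_{V,1}(a,O_1^i)\to\frac54\mathbb EO_1=\frac5{16}$ almost surely. $\square$

### B.2 Proof of Theorem 2

**Construction.** States, observations and actions are signs. Let $O_0$ be uniform and write $A_0=O_0$. Given the past, $S_t$ has mean $4^{-t}A_{t-1}$. For $t<T$, set $O_t=S_t$ and $R_t=0$, and let both policies be uniform.

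At step $T$ the target plays $+1$. For a parameter $\alpha\in[1/4,1/2]$, the behavior action, observation and reward are signs with
$$\mathbb E[A_T\mid S_T]=\alpha S_T,\qquad\mathbb E[O_T\mid S_T]=\frac{S_T}{8\alpha},\qquad\mathbb E[R_T\mid S_T,A_T]=\frac{\alpha(S_T-\alpha A_T)}{2(1-\alpha^2)}.$$
All three means lie in $[-1/2,1/2]$. The value is $\mathcal V_\alpha=-\alpha^2/(2(1-\alpha^2))$, whose derivative has absolute value at least $1/4$.

**The assumptions.** The only nontrivial importance ratio has second moment $\mathbb E[1/\pi_T^b(+1\mid S_T)]\le4$. Also $\beta=8\alpha\le4$. Since $\prod_{j\ge1}(1-4^{-j})\ge2/3$, every pair $(z,a)$ at step $t$ has probability at least $\frac12\cdot4^{-(t-1)}\cdot\frac23\cdot\frac14=4^{-t}/3$.

The matrix $P_{t,a}$ has $N_t=4^t/2$ rows. They fall into two equal groups of identical rows, according to $A_{t-1}$. Suppose that the mean of $O_t$ differs by $d$ between the groups. The two distinct rows then form a matrix with absolute determinant $d/2$ and norm at most $\sqrt2$. Hence $\sigma_{\min}(P_{t,a})\ge d\sqrt{N_t}/4$.

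For $t<T$ we have $d=2\cdot4^{-t}$. For $t=T$, Bayes' rule gives
$$d=\frac1{8\alpha}\cdot\frac{2\cdot4^{-T}(1-\alpha^2)}{1-16^{-T}\alpha^2}\ge\frac{4^{-T}}4.$$
In both cases $\sigma_{\min}(P_{t,a})\ge1/(32\sqrt{N_t})$, as required.

**Indistinguishability.** Let $k_\alpha(\cdot\mid s)$ be the law of $(A_T,O_T,R_T)$ given $S_T=s$. Its entries are at least $1/64$ and are Lipschitz in $\alpha$ with an absolute constant. When $S_T$ is uniform, the odd moments of these three signs vanish by symmetry, and
$$\mathbb E[A_TO_T]=\tfrac18,\qquad\mathbb E[A_TR_T]=0,\qquad\mathbb E[O_TR_T]=\tfrac1{16}.$$
Their law $\bar k$ under a uniform state is thus free of $\alpha$. Given the observed past, whose law is also free of $\alpha$, their law is
$$\bar k+\tfrac12\,4^{-T}A_{T-1}\{k_\alpha(\cdot\mid+1)-k_\alpha(\cdot\mid-1)\}.$$
The $\chi^2$ divergence between the episode laws at $\alpha$ and $\alpha'$ is therefore at most an absolute constant times $16^{-T}(\alpha-\alpha')^2$. Put $\gamma_n=8c\,4^T/\sqrt n$ for a small absolute $c>0$. By Lemma 2(d), the sample laws at $\alpha$ and $\alpha+\gamma_n$ are within $1/4$ in total variation.

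**The lower bound.** We use Le Cam's two-point argument, averaged in the manner of Bahadur (1964). Let $q_n(\alpha)=\mathbb P_\alpha(|\widetilde{\mathcal V}_n-\mathcal V_\alpha|\ge\gamma_n/8)$. The values at $\alpha$ and $\alpha+\gamma_n$ differ by at least $\gamma_n/4$, so the two success events are disjoint. Hence
$$q_n(\alpha)+q_n(\alpha+\gamma_n)\ge3/4.$$
For large $n$, integrating over $\alpha\in[1/4,1/2-\gamma_n]$ gives $\int_{1/4}^{1/2}q_n\ge\frac38(\frac14-\gamma_n)$. By Fatou's lemma applied to $1-q_n$, some fixed $\alpha$ has $\limsup_nq_n(\alpha)>1/3$. $\square$

### B.3 Proof of Proposition 2

**Construction.** The state $S=(U,W)$ is uniform on $\{\pm1\}^2$ and never changes. Every reward equals $W$. For $1\le t\le T$, let $O_t=(U,W_t)$, where $W_t$ has conditional mean $\epsilon W$. Both policies choose $a\in\{\pm1\}$ with probability $\pi(a\mid U)=(2+aU)/4$. The prior observation $O_0=(U_0,W_0)$ is drawn from the symmetric kernel
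$$B\big((u,w),(u_0,w_0)\big)=\tfrac14\big(1+\epsilon uu_0+\tfrac14ww_0+\tfrac14uu_0ww_0\big).$$
Then $\beta=1/\epsilon$ and $p_*\ge1/16$.

**The assumptions.** On the orthogonal basis $(1,u,w,uw)$, the matrices $B$ and $E_t$ have eigenvalues $(1,\epsilon,\frac14,\frac14)$ and $(1,1,\epsilon,\epsilon)$, respectively. We have $D_{t,a}P_{t,a}=\frac14B\Pi_aE_t$, where $\Pi_a$ is multiplication by $\pi(a\mid u)\ge1/4$. All three factors preserve $\operatorname{span}\{1,u\}$ and $\operatorname{span}\{w,uw\}$. Multiplying the smallest singular values on each plane gives
$$\sigma_{\min}(P_{t,a})\ge\sigma_{\min}(D_{t,a}P_{t,a})\ge\epsilon/64.$$
So Assumption 2 holds with $C_P=32/\epsilon$.

The function $g_a(O_0)=\frac43(2-aU_0/\epsilon)$ satisfies $\mathbb E[g_a(O_0)\mid S,A_t,H_{t-1}]=1/\pi(a\mid U)$. Since the two policies agree, it is a weight function for Assumption K3 with $C_W=1$. The same identity shows that $g_a^\top D_{t,a}P_{t,a}$ is the law of $O_t$. Therefore $\sum_h\mu_{t,h}^\top P_{t,a}^{-1}=g_a^\top D_{t,a}$.

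**The limit law.** By Lemma 1, $v_t(O_t,h)=\tau_tW_t/\epsilon$ and $(G_{t,a}f_{a,h})(O_t)=\pi(a\mid U)\tau_tW_t/\epsilon$, whatever $h$ is. Put $\rho_0=1$ and
$$\rho_t=g_{A_t}(O_0)\pi(A_t\mid U)=\tfrac13(4-UU_0/\epsilon)+\tfrac23A_t(U-U_0/\epsilon).$$
Substitute these formulas into (8) and use $n_t(z,a)/n\to p_t(z,a)$. Up to $o_P(n^{-1/2})$, the error $\widehat{\mathcal V}-\mathcal V$ is the sample mean of the centered variable
$$\phi=\frac{TW_1}\epsilon+\sum_{t=1}^T\rho_t\Big(W+\frac{\tau_{t+1}W_{t+1}-\tau_tW_t}\epsilon\Big)=W\sum_{t=1}^T\rho_t+\frac1\epsilon\sum_{t=1}^T\tau_t(\rho_{t-1}-\rho_t)W_t,$$
where $\tau_{T+1}=0$.

Given $(S,O_0,A_1,\dots,A_T)$, the $W_t$ are independent with variance $1-\epsilon^2$. Given $(S,O_0)$, the variables $\rho_1,\dots,\rho_T$ are independent with variance $\frac13(U-U_0/\epsilon)^2\ge3/(16\epsilon^2)$. Hence
$$\operatorname{Var}\phi\ge\frac{1-\epsilon^2}{\epsilon^2}\cdot\frac3{16\epsilon^2}\sum_t\tau_t^2\ge\frac{T^3}{25\epsilon^4}.$$
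The central limit theorem completes the proof. $\square$

## C Additional Lemmas

**Lemma 2** (Standard inequalities).

*(a) (Hoeffding) A centered variable $X$ with values in an interval of length $2b$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2b^2/2}$. If $\mathbb Ee^{\lambda X}\le e^{\lambda^2C/2}$ for all real $\lambda$, then $\mathbb P(X>x)\le e^{-x^2/(2C)}$ for $x>0$.*

*(b) (Chernoff) $\mathbb P(\operatorname{Bin}(n,p)<np/2)\le e^{-np/8}$.*

*(c) (Bretagnolle–Huber–Carol) The empirical law $\widehat q$ of $k$ i.i.d. draws from a law $q$ on $d$ points satisfies $\mathbb P(\|\widehat q-q\|_1>\eta)\le2^de^{-k\eta^2/2}$.*

*(d) (Pinsker) $\mathrm{TV}(q^{\otimes n},q'^{\otimes n})^2\le\frac n2\mathrm{KL}(q\,\|\,q')\le\frac n2\chi^2(q\,\|\,q')$.*
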